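# How Many Calibrations Does Optimal Prediction Take? A Sharp log log n Law for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Chien bound the error of predicting a physical system, from $n$ observations and an imperfect computer model, in terms of the smallest RKHS norm of the model discrepancy. Their bound presumes that the best calibration parameter is known, while their one-step algorithm uses two least squares fits. We ask how many fits are needed when each may minimize any adaptively chosen convex loss of the model output. We consider bounded models that are Lipschitz in the parameter, Gaussian noise of known variance, and kernels of Sobolev order $m>d/2$ on $[0,1]^d$. The number of fits needed to attain the bound uniformly, up to a constant factor and an additive $(\log n)^2/n$, is
$$
\frac{\log\log n-\log\log\log n}{\log\{(4m+d)/(2m-d)\}}+O(1).
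$$
Every fixed number of convex fits misses the bound by a power of $n$, for some smooth computer model that depends on $n$. A single nonconvex fit attains it.

## 1. Introduction

Computer models stand in for physical systems that are costly to observe. Suppose that a system $\zeta$ is measured at $n$ points,
$$
Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$
The $X_i$ are i.i.d. from a distribution $\Pi$ on $\Omega=[0,1]^d$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design. We take $\sigma$ to be known and rescale so that $\sigma=1$.

A computer model $\eta_\theta=\eta(\cdot,\theta)$, with $\theta\in\Theta=[0,1]^p$, leaves a discrepancy $\delta_\theta=\zeta-\eta_\theta$ [11]. The usual frequentist predictor minimizes a loss over $\theta$ and then smooths the residuals. Much of the literature concerns the choice of that loss.

Dai and Chien [5] argue that the right target for prediction is a minimizer $\theta^*$ of $\|\delta_\theta\|_{\mathcal H}$. Here $\mathcal H$ is a reproducing kernel Hilbert space (RKHS) of order $m$. Put $R=\|\delta_{\theta^*}\|_{\mathcal H}$. For $R\le1$ and a fixed confidence level, their Corollary 3.5 bounds the squared prediction error by a constant multiple of
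$$
\psi_n(R)=R^{2d/(2m+d)}\,n^{-2m/(2m+d)}. \tag{1.2}
$$
The constant does not depend on the computer model, so (1.2) measures what an accurate model is worth at a given sample size. However, the predictor in that corollary uses the unknown $\theta^*$ and $R$. For practice, [5] proposes a least squares fit followed by one weighted least squares fit, having found empirically that few iterations are needed.

We determine how far this program can be taken. Each fit may use any convex loss, chosen in the light of the data and all earlier fits. Over a class of bounded Lipschitz models, no fixed number of such fits attains (1.2), even up to logarithmic terms. We find the necessary and sufficient number to within an additive constant. It grows like $\log\log n/\log\kappa$, where
$$
\kappa=\frac{4m+d}{2m-d}.
$$

### 1.1. Comparison with existing work

Apart from [5], the closest results are the prediction bounds for least squares calibration [19, 21] and for the Kennedy–O'Hagan method [16, 18]. Other losses are studied in [17, 20]. Our work departs from these in three ways.

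- **The question.** Those papers analyze particular losses. Our lower bound covers all convex losses and all ways of combining the resulting fits.
- **The analysis.** For a fixed regular model, least squares calibration already gives the usual rate in $n$ [19, 21]. We follow [5] in asking for the right dependence on $R$, uniformly over models.
- **The results.** We obtain matching bounds on the number of fits. Our algorithm knows neither $\theta^*$ nor $R$.

Limits of convex estimators are known for linear regression [3, 4]. Lower bounds for learning with optimization oracles are known in online learning [1, 8], and doubly exponential grids are familiar from batched bandits [15]. We know of no earlier lower bound on the number of calibrations.

We borrow four ideas: undetectable Gaussian alternatives [9], sample compression [13], the adaptive Neyman test [6], and penalized model selection [2, 14]. The main new ingredients are an inequality for convex sets (Lemma A.2) and a convex test that matches it (Lemma A.1).

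Section 2 defines the procedures, and Section 3 states the two bounds. Section 4 gives the algorithm, Section 5 has examples, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Calibration by convex losses

### 2.1. The kernel and the computer model

Write $s=2m/d>1$, so that
$$
\kappa=\frac{2s+1}{s-1}>2,\qquad n\psi_n(R)=(nR^2)^{1/(s+1)}.
$$
Let $\Pi$ have a density bounded away from zero and infinity. Let $K$ be the continuous kernel of $\mathcal H$, with Mercer expansion $K(x,x')=\sum_\nu\lambda_\nu\phi_\nu(x)\phi_\nu(x')$ in $L_2(\Pi)$.

**Assumption 2.1.** There are $c_K,C_K>0$ such that $\lambda_\nu\ge c_K\nu^{-s}$ for all $\nu$, and such that for each $D\ge1$ some subspace $\mathcal V_D\subset\mathcal H$ of dimension at most $D$ satisfies
$$
\sup_{x\in\Omega}\operatorname{dist}_{\mathcal H}\big(K(x,\cdot),\mathcal V_D\big)^2\le C_KD^{1-s}.
$$

In [5] it is assumed that $\lambda_\nu\asymp\nu^{-s}$ and that the $\phi_\nu$ are uniformly bounded. This implies Assumption 2.1, with $\mathcal V_D$ spanned by $\phi_1,\dots,\phi_D$. The assumption also holds for Matérn kernels of Sobolev order $m$, by the standard bounds on their eigenvalues and on the uniform error of interpolation on a grid [10, Section 2.3].

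**Assumption 2.2.** The functions $\zeta$ and $\eta_\theta$ belong to $\mathcal H$. For a known $B>0$ and all $\theta,\theta'\in\Theta$,
$$
\|\zeta\|_\infty\le B,\qquad \|\eta_\theta\|_\infty\le B,\qquad \|\eta_\theta-\eta_{\theta'}\|_\infty\le B|\theta-\theta'|.
$$

Let $\mathcal F$ be the class of such pairs $(\zeta,\eta)$. A minimizer $\theta^*$ exists because the RKHS norm is lower semicontinuous under pointwise convergence.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2(\Pi)$ norm. Constants, and the meaning of "large $n$", depend only on $K,\Pi,p,B$ and the exponent $\beta$ below.

### 2.2. Definition of a procedure

A procedure sees the data and may randomize. It learns about the computer model through two kinds of request.

- In a **convex calibration**, it submits a convex function $Q:\mathcal H\to\mathbb R$. A solver returns a global minimizer $\hat\theta$ of $Q(\eta_\theta)$, together with the whole function $\eta_{\hat\theta}$.
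- In a **run**, it submits $\theta$ and receives $\eta_\theta$.

A *$(k,q)$-procedure* makes at most $k$ convex calibrations and at most $q$ runs, and then outputs a predictor $\hat\zeta$. Each request, and the output, may be any measurable function of everything seen so far.

Convexity refers to the model output. The map $\theta\mapsto Q(\eta_\theta)$ need not be convex. A guarantee must hold whichever minimizer the solver returns. If there is no minimizer, the answer is arbitrary, but this case does not arise in our proofs.

## 3. Main results

We compare the risk with $\psi_n(R)+T/n$, where $T$ is a tolerance. Some additive term is needed, because $\psi_n(0)=0$ and even a perfect model must be fitted. Define
$$
k_n(T)=\frac{\log\log n-\log\log T}{\log\kappa},\qquad (\log n)^2\le T\le n. \tag{3.1}
$$

### 3.1. The number of convex calibrations

We begin with the lower bound.

**Theorem 3.1.** *Let Assumption 2.1 hold and fix $0\le\beta<p/2$. There is a constant $C_1$ such that the following holds for all large $n$, all $T$ as in (3.1), and all $1\le k\le k_n(T)-C_1$. For every $(k,n^\beta)$-procedure there are a pair $(\zeta,\eta)\in\mathcal F$ and a solver for which*
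$$
\mathbb E\|\hat\zeta-\zeta\|^2>T\Big\{\psi_n(R)+\frac Tn\Big\}.
$$
*The pair can be chosen so that $\|\zeta\|_{\mathcal H}\le1$, $R\le1$, and $\theta\mapsto\eta_\theta$ is infinitely differentiable and 1-Lipschitz as a map into $\mathcal H$.*

A constant number of further calibrations reduces the factor $T$ to a constant.

**Theorem 3.2.** *Let Assumption 2.1 hold. There is a constant $C_2$ such that, for all large $n$ and all $T$ as in (3.1), the algorithm of Section 4 makes at most $k_n(T)+C_2$ convex calibrations and no runs. For every $(\zeta,\eta)\in\mathcal F$ and every solver, it satisfies*
$$
\mathbb E\|\hat\zeta-\zeta\|^2\le C_2\Big\{\psi_n(R)+\frac Tn\Big\}.
$$

Three comments are in order. First, the choice $T=(\log n)^2$ gives the count in the abstract.

Second, the allowance of $n^\beta$ runs is close to an exhaustive search. A grid of order $n^{p/2}$ points approximates every $\eta_\theta$ to within $n^{-1/2}$.

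Third, the reason for the lower bound can be described informally. The loss of [5] discounts the low frequencies of the residual. If it discounts too few, a large smooth discrepancy conceals the good parameter. If it discounts too many, it also discards the frequencies at which that parameter is good. The data need not reveal where these frequencies lie. Lemma A.2 shows that no convex loss can serve two widely separated possibilities, so they must be tried one at a time.

### 3.2. Consequences for existing frequentist methods

**Corollary 3.3.** *Let Assumption 2.1 hold and fix $0\le\beta<p/2$. There are $c,C>0$ such that the following holds for each fixed $k\ge1$ and all sufficiently large $n$, depending on $k$. Every $(k,n^\beta)$-procedure has, for some pair in $\mathcal F$ and some solver,*
$$
\mathbb E\|\hat\zeta-\zeta\|^2>n^{c\kappa^{-k}}\Big\{\psi_n(R)+\frac{(\log n)^2}{n}\Big\}.
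$$
*If $k\ge C_2$, some $(k,0)$-procedure has risk at most $C_2\{\psi_n(R)+n^{-1+C\kappa^{-k}}\}$ throughout $\mathcal F$.*

This follows by taking $T=n^{\kappa^{-k-C_1}}$ in Theorem 3.1 and $T=n^{\kappa^{C_2-k}}$ in Theorem 3.2.

**Remark 3.1.** The lower bound applies to the following methods, however their residuals are smoothed.

- Least squares calibration [19], $L_2$ calibration [17], Sobolev calibration [20] in a norm that is finite on $\mathcal H$, and the Kennedy–O'Hagan estimator of [16] all have $k=1$.
- The one-step procedure of [5] has $k=2$.
- Any fixed number of iterations of the algorithm in [5] is covered, even if the kernel and the smoothing parameter are retuned between iterations.

Joint optimization over $\theta$ and hyperparameters is generally not a convex calibration. Neither is posterior averaging.

## 4. An algorithm

Write $\vec f=(f(X_1),\dots,f(X_n))^\top$, $\vec Y=(Y_1,\dots,Y_n)^\top$ and $\Sigma=(K(X_i,X_j))_{i,j}$. We express vectors of $\mathbb R^n$ in an orthonormal eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. Let $P_D$ project onto the first $D$ coordinates. For $L\ge1$, put
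$$
W_L=nL^{-s}(\Sigma+nL^{-s}I)^{-1},\qquad
|w|_L^2=w^\top W_Lw=\min_{h\in\mathcal H}\big\{|w-\vec h|^2+nL^{-s}\|h\|_{\mathcal H}^2\big\}. \tag{4.1}
$$
Minimizing $|\vec Y-\vec\eta_\theta|_L^2$ is the calibration step (4.7) of [5], with smoothing parameter $\lambda=L^{-s}$.

Set $\gamma=1+1/(2s)$. For $j\ge0$, define
$$
t_j=T^{(\kappa/\gamma)^j},\qquad U_j=T^{\kappa^j}t_j^{\,6s+3},\qquad \Lambda_j=12\,t_j\,U_{j+1}^{(s-1)/2},
$$
$$
A_j=\operatorname{diag}\big(\min\{1,\ \nu^{(2s-1)/4}/\Lambda_j\}\big)_{1\le\nu\le n}.
$$
The sequences $t_j$ and $U_j$ increase, and
$$
U_{j+1}=(U_j/t_j^3)^\kappa. \tag{4.2}
$$
Let $\bar j=\lceil k_n(T)\rceil$, and let $i_0$ be the least integer with $\gamma^{i_0}\ge(6s+4)(s+2)\kappa$. Let $C_0\ge1$ be the kernel constant of Lemma A.3.

1. **Initialize.** Let $\theta_0$ minimize $|\vec Y-\vec\eta_\theta|^2$, and put $u=\vec Y-\vec\eta_{\theta_0}$.

2. **Search.** For $j=\bar j,\bar j-1,\dots,1$, calibrate with the convex loss
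$$
Q_j(f)=t_j\,|A_j(\vec f-\vec\eta_{\theta_0})|-\langle u,A_j(\vec f-\vec\eta_{\theta_0})\rangle.
$$
Say that level $j$ *fires* if
$$
\min_\theta Q_j(\eta_\theta)\le-t_j\qquad\text{or}\qquad\max_{1\le D\le n}\frac{|P_Du|^2-D}{\sqrt D}\ge t_j. \tag{4.3}
$$
Stop at the first level that fires and call it $\hat j$. If none fires, put $\hat j=0$.

3. **Refine.** For $i=0,\dots,\hat j+i_0$, minimize $|\vec Y-\vec\eta_\theta|_{L_i}^2$, where $L_i=t_{\hat j}^{\,\gamma^i/(s+2)}$.

4. **Select.** Over the parameters returned in Steps 1 and 3, and over $L\in\{1,\dots,n\}$, let $(\hat\theta,\hat L)$ minimize
$$
\Gamma(\theta,L)=|\vec Y-\vec\eta_\theta|_L^2+(2C_0+1)L. \tag{4.4}
$$
Let $\hat h$ attain the minimum in (4.1) for $w=\vec Y-\vec\eta_{\hat\theta}$ and $L=\hat L$. Output $\hat\zeta=[\eta_{\hat\theta}+\hat h]_B$, where $[\cdot]_B$ is truncation to $[-B,B]$.

The number of calibrations is at most
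$$
1+(\bar j-\hat j+1)+(\hat j+i_0+1)\le k_n(T)+i_0+4. \tag{4.5}
$$

### 4.1. Connection with concave penalties

Convexity is what makes the search necessary.

**Proposition 4.1.** *Let Assumption 2.1 hold. Omit Steps 1–3, and minimize (4.4) over all of $\Theta\times\{1,\dots,n\}$. Then, for large $n$ and every pair in $\mathcal F$,*
$$
\mathbb E\|\hat\zeta-\zeta\|^2\le C\{\psi_n(R)+(\log n)/n\}.
$$

This is a standard model selection bound [2], included for contrast. Minimizing over $L$ has the effect of penalizing the discrepancy by $\|h\|_{\mathcal H}^{2d/(2m+d)}$, the power used by Mendelson and Neeman [14]. That power is below one exactly when $2m>d$.

## 5. Examples

**Example 5.1.** The numerical studies in [5] use the Matérn kernel of smoothness $3/2$. Then $m=(3+d)/2$ and $\kappa=d+2$. With one input variable and $T=(\log n)^2$, the number of calibrations required is
$$
\log_3(\log n/\log\log n)+O(1).
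$$

**Example 5.2.** If the model is known to be affine in $\theta$, then $p+1$ runs determine it. The predictor of Proposition 4.1 can then be computed without further requests. The obstruction in Theorem 3.1 is therefore a feature of nonlinear models.

## 6. Concluding remarks and discussion

The bound of Dai and Chien can be attained without knowing $\theta^*$ or $R$, up to a logarithmic additive term. Over $\mathcal F$, this takes either a nonconvex loss or an unbounded number of convex ones, unless the parameter space is searched almost exhaustively.

The lower bound is a worst-case statement. The hard models depend on $n$, are multimodal in $\theta$, and have small $R$. We count calibrations and say nothing about the time needed to solve each one. The constants are not optimized, so the theorems do not rank methods at the small sample sizes used in the simulations of [5].

## Appendix A. Proofs of technical results

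Section A.1 proves the two theorems, Section A.2 proves Proposition 4.1, and Section A.3 contains two key lemmas. Throughout, $n$ is large and $C$ may change from line to line.

### A.1. Proofs for Section 3

#### A.1.1. Lower bound: Theorem 3.1

**Step 1: Scales and a sequence model.** Fix $\beta'\in(\beta,p/2)$, and fix $\epsilon_0>0$ with $3(s+3)\epsilon_0<1/2-\beta'/p$. Put $r=k+1$, $S=T^2$, $J_0=1$, and
$$
J_j=(SJ_{j-1})^\kappa,\qquad N_j=\lceil SJ_j^2\rceil\quad(1\le j\le r),\qquad N=N_1+\dots+N_r.
$$
Since $\kappa>2$, we have $\log J_r\le2\kappa^r\log S\le4\kappa^{1-C_1}\log n$. Choose $C_1$ so that $J_r\le n^{\epsilon_0}$. Then
$$
r\le2\log\log n,\qquad S\ge(\log n)^4,\qquad N_1+\dots+N_j\le2N_j,\qquad N\le4n^{3\epsilon_0}.
$$

Split $v\in\mathbb R^N$ into consecutive blocks $v_1,\dots,v_r$ of lengths $N_1,\dots,N_r$. Let $f_v$ be the function whose coefficient vector in $\phi_1,\dots,\phi_N$ is $v/\sqrt{2n}$. Assumption 2.1 gives
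$$
2n\|f_v\|^2=|v|^2,\qquad n\|f_v\|_{\mathcal H}^2\le C\sum_{b=1}^rN_b^s|v_b|^2. \tag{A.1}
$$

If $\zeta=f_z$, then $\vec Y=\Phi z+\varepsilon$, where $\Phi=(2n)^{-1/2}(\phi_\nu(X_i))_{i\le n,\nu\le N}$. Since $\phi_\nu(x)^2\le K(x,x)/\lambda_\nu\le C\nu^s$,
$$
\mathbb E\|\Phi^\top\Phi-I/2\|_F^2\le CN^{s+2}/n.
$$
Hence $\|\Phi\|_{\rm op}\le1$ with probability at least $1-n^{-1/2}$. On this event, $\vec Y$ can be simulated from
$$
y=z+\xi,\qquad \xi\sim N(0,I_N),
$$
as $\Phi y+(I-\Phi\Phi^\top)^{1/2}\xi'$, with an independent $\xi'\sim N(0,I_n)$. Off the event, use $\vec Y=0$.

At a cost of $n^{-1/2}$ in total variation, we may thus treat the procedure as a function of $y$ and an independent seed $\omega$. The seed comprises the design, $\xi'$ and any internal randomness. Let $f_{\hat z}$ be the $L_2(\Pi)$ projection of $\hat\zeta$ onto the span of $\phi_1,\dots,\phi_N$. Then $2n\|\hat\zeta-\zeta\|^2\ge|\hat z-z|^2$.

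**Step 2: The hypotheses.** Under hypothesis $j\in\{1,\dots,r\}$, draw independent blocks
$$
z_b\sim N(0,a_{jb}I),\qquad a_{jb}=\begin{cases}J_b/N_b,&b\le j,\\ 1/N_b,&b>j.\end{cases}
$$
With an independent $g\sim N(0,I_N)$, define the *planted vector* $v^*$ by
$$
v_b^*=\begin{cases}z_b,&b\ge j,\\ -J_j\,z_b,&b=j-1,\\ J_jJ_{j-1}J_{j-2}\,g_b,&b\le j-2.\end{cases} \tag{A.2}
$$
The physical system will be $f_z$, and $f_{v^*}$ will be one of the outputs of the computer model.

The discrepancy $f_z-f_{v^*}$ vanishes if $j=1$. In general, (A.1) gives
$$
\mathbb E\,n\|f_z-f_{v^*}\|_{\mathcal H}^2\le CJ_j^2S^sJ_{j-1}^{2s+1}+CJ_j^2J_{j-1}^2(SJ_{j-2})^{2s+4},
$$
where the second term is present only for $j\ge3$. We have $(SJ_{j-2})^{2s+4}=J_{j-1}^{(2s+4)/\kappa}\le J_{j-1}^{2s-1}$, because $(2s+4)(s-1)\le4s^2-1$. So the first term dominates.

Since $J_j^{s-1}=(SJ_{j-1})^{2s+1}$, the first term equals $C(J_j/S)^{s+1}$. Jensen's inequality and $T\le J_j/S$ now show that, for any model having $f_{v^*}$ among its outputs,
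$$
\mathbb E\{n\psi_n(R)+T\}\le CJ_j/S. \tag{A.3}
$$

The hypotheses are nearly indistinguishable from pure noise. The Kullback–Leibler divergence of the law of $y$ from $N(0,I_N)$ is at most $\frac14\sum_bN_ba_{jb}^2\le r/(4S)$. By Pinsker's inequality,
$$
\operatorname{TV}\big(\text{law of }y\text{ under }j,\ N(0,I_N)\big)\le\sqrt{r/S}. \tag{A.4}
$$

Given $y$, the blocks of $z$ are independent, with
$$
z_b\mid y\sim N(\alpha_{jb}y_b,\alpha_{jb}I),\qquad \alpha_{jb}=\frac{a_{jb}}{1+a_{jb}}\in[a_{jb}/2,\ a_{jb}]. \tag{A.5}
$$
Among balls of a given radius, a spherical Gaussian gives the most mass to the one centered at its mean. So for every fixed $z'$, Chebyshev's inequality gives
$$
\mathbb P\big(|z-z'|^2\le J_j/4\mid y\big)\le\mathbb P(\chi^2_{N_j}\le N_j/2)\le8/S. \tag{A.6}
$$
Let $\mu_j^y$ denote the conditional law of $v^*$ given $y$ under hypothesis $j$.

**Step 3: A computer model made of decoys.** Divide $\Theta$ into $M=\lceil n^{\beta'/p}\rceil^p$ equal cubes. Fix a nonnegative $C^\infty$ bump with maximum one and support in $(0,1)^p$. Let $\rho_\ell$ be its rescaled copy in cube $\ell$. For vectors $v^1,\dots,v^M\in\mathbb R^N$, put
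$$
\eta_\theta=\sum_{\ell=1}^M\rho_\ell(\theta)f_{v^\ell}. \tag{A.7}
$$
The outputs of this model form the union of the segments $[0,f_{v^\ell}]$.

For a convex loss $Q$, put $\bar Q(v)=\min_{0\le a\le1}Q(af_v)$. The minimum exists because $Q$ is continuous on finite-dimensional subspaces. Our solver takes the least $\ell$ minimizing $\bar Q(v^\ell)$, and then the least minimizing $a$. It returns a point of cube $\ell$, determined by $(\ell,a)$, at which $\rho_\ell=a$.

The *index* of a calibration is this $\ell$. The index of a run is the first cube containing the requested parameter. Given a request and its index $\ell$, the answer depends on the model only through $v^\ell$.

In the *reference experiment*, $y\sim N(0,I_N)$, and $v^1,\dots,v^M$ are i.i.d. from the law $\bar\mu$ of Lemma A.2, independently of $(y,\omega)$. For each calibration made in this experiment, define
$$
\mathcal C=\{v:\bar Q(v)<c\},\qquad c=\min_\ell\bar Q(v^\ell).
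$$
This open set contains no $v^\ell$.

It is also convex. Indeed, $\mathcal D=\{v:Q(f_v)<c\}$ is convex, and it omits $0$ because $c\le Q(0)$. Hence $\mathcal C=\bigcup_{a\ge1}a\mathcal D$, which is convex because $a\mathcal D+a'\mathcal D=(a+a')\mathcal D$ for $a,a'>0$.

We claim that, with probability at least $1-1/n$, every such set satisfies
$$
\bar\mu(\mathcal C)\le\epsilon_1:=n^{-(\beta'-\beta)/2}. \tag{A.8}
$$
Condition on $(y,\omega)$, and let $\bar q=k+\lfloor n^\beta\rfloor$. Fix indices $\ell_1,\dots,\ell_h$ with $h\le\bar q$, and replay the procedure as if its first $h$ requests had these indices. Discard the sequence if a run has the wrong index or if request $h$ is not a calibration.

For a remaining sequence, the set $\{\bar Q<\bar Q(v^{\ell_h})\}$ from request $h$ depends only on $v^{\ell_1},\dots,v^{\ell_h}$. If its $\bar\mu$-measure exceeds $\epsilon_1$, it misses all the other decoys with probability at most $e^{-\epsilon_1(M-\bar q)}$. The sets that actually occur are among these replayed sets. So (A.8) fails with probability at most
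$$
\bar qM^{\bar q}e^{-\epsilon_1(M-\bar q)}\le1/n,
$$
since $\epsilon_1M\ge n^{(\beta+\beta')/2}$, which is of larger order than $\bar q\log M$.

By Chebyshev's inequality, $|y_b|^2\le2N_b$ for all $b$ with probability at least $1-2r/S$. On this event and (A.8), Lemma A.2 gives
$$
\mu_i^y(\mathcal C)\,\mu_j^y(\mathcal C)\le re^{8r}\epsilon_1^{1/2}\le(4r)^{-2}\qquad(i\ne j).
$$
Each $\mathcal C$ therefore has mass above $1/(4r)$ under at most one hypothesis. There are at most $r-1$ sets. Writing $\mathcal U$ for their union, we conclude that
$$
\mathbb P\Big(\min_j\mu_j^y(\mathcal U)\le\tfrac14\Big)\ge\tfrac34. \tag{A.9}
$$

**Step 4: Planting the good vector.** For each $j$, extend the reference experiment to a law $\tilde{\mathbb P}_j$ as follows. Draw $(z,v^*)$ from its conditional law given $y$ under hypothesis $j$, and draw an independent uniform index $\ell^*$. Let $E_j$ be the event that:

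- $v^*\notin\mathcal U$;
- no request has index $\ell^*$;
- the reference output satisfies $|\hat z-z|^2>J_j/4$.

By (A.6) and (A.9),
$$
\sum_{j=1}^r\tilde{\mathbb P}_j(E_j)\ge\frac34\Big(1-\frac14-\frac{\bar q}M-\frac8S\Big)\ge\frac12.
$$
Fix $j$ with $\tilde{\mathbb P}_j(E_j)\ge1/(2r)$.

Now replace $v^{\ell^*}$ by $v^*$ in (A.7), and let the solver rank $\ell^*$ last in ties. On $E_j$, induction over the requests shows that no answer changes. Runs avoid cube $\ell^*$, and in each calibration the previous winner remains available and is not beaten by $v^*$. Thus the output does not change either.

Next, let $\mathbb P_j$ be the same construction with $y$ drawn from its law under hypothesis $j$. By (A.4), probabilities change by at most $\sqrt{r/S}$. Under $\mathbb P_j$, the system $f_z$, the planted model and its solver are independent of $(\xi,\omega)$. They therefore define a prior on instances.

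It remains to check that these instances are admissible. Every coordinate of $z$, $v^*$ and the $v^\ell$ is a mixture of centered Gaussians with standard deviation at most $J_r^3$. Let $G$ be the event that all these coordinates are at most $J_r^3\log n$ in absolute value. Then $\mathbb P_j(G)\ge1-1/n$. On $G$, each of these vectors satisfies
$$
M^{1/p}\|f_v\|_{\mathcal H}\le Cn^{\beta'/p-1/2}N^{(s+1)/2}J_r^3\log n=o(1),
$$
by the choice of $\epsilon_0$. The bumps have disjoint supports and Lipschitz constants $O(M^{1/p})$, and $\|f\|_\infty\le C\|f\|_{\mathcal H}$. So on $G$ the pair lies in $\mathcal F$ and has all the properties stated in the theorem.

Return to the regression experiment. The probability that $G$ holds and $n\|\hat\zeta-\zeta\|^2>J_j/8$ is at least
$$
\frac1{2r}-\sqrt{r/S}-n^{-1/2}-n^{-1}\ge\frac1{4r}.
$$
Hence $\mathbb E[\mathbf 1_G\,n\|\hat\zeta-\zeta\|^2]\ge J_j/(32r)$. If the theorem failed, (A.3) would bound this expectation by $CTJ_j/S=CJ_j/T$. That is impossible, because $T\ge(\log n)^2$ and $r\le2\log\log n$. ∎

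#### A.1.2. Upper bound: Theorem 3.2

The number of calibrations is given by (4.5). Put
$$
L_*=\big\lceil\max\{(nR^2)^{1/(s+1)},\,T\}\big\rceil,\qquad \delta^*=\vec\delta_{\theta^*}.
$$
We show that the risk is at most $CL_*/n$. Since $\|\hat\zeta-\zeta\|\le2B$, we may assume $L_*\le n$.

**Step 1: The noise.** Condition on the design. Let $\mathcal A$ consist of all the matrices $P_D$, $A_j$ and $W_L$ that the algorithm could use, for any value of $\hat j$. There are at most $3n$ of them, they depend only on the design, and each satisfies $0\preceq A\preceq I$.

Let $\tau=C\log n$ with $C$ large enough. With probability at least $1-1/n$,
$$
|\langle\varepsilon,Aw\rangle|\le\sqrt\tau\,(|Aw|+1) \tag{A.10}
$$
for all $A\in\mathcal A$ and all $w$ of the form $\vec\delta_\theta$ or $\vec\delta_\theta-\vec\delta_{\theta'}$, and
$$
\big||P_D\varepsilon|^2-D\big|\le\tau\sqrt D,\qquad \varepsilon^\top(I-W_L)\varepsilon\le2C_0L+\tau \tag{A.11}
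$$
for all integers $1\le D,L\le n$.

To obtain (A.10), apply the Gaussian tail bound and a union bound on an $n^{-2}$-net of $\Theta$. Passing to the net changes $w$ by at most $2Bn^{-3/2}$, and $|\varepsilon|\le2\sqrt n$ except with exponentially small probability.

To obtain (A.11), use Lemma A.3 and the following consequence of [12, Lemma 1]. If $0\preceq A\preceq I$, then $|\varepsilon^\top A\varepsilon-\operatorname{tr}A|\le2\sqrt{x\operatorname{tr}A}+2x$ with probability at least $1-2e^{-x}$.

We work on this event. Since $|Aw|^2\le w^\top Aw$, (A.10) implies
$$
2|\langle\varepsilon,Aw\rangle|\le\tfrac12w^\top Aw+4\tau. \tag{A.12}
$$
Comparing with $\theta^*$, any minimizer $\theta$ of $(\vec Y-\vec\eta_\theta)^\top A(\vec Y-\vec\eta_\theta)$ therefore satisfies
$$
\vec\delta_\theta^{\,\top}A\vec\delta_\theta\le3\,\delta^{*\top}A\delta^*+16\tau. \tag{A.13}
$$
Put $e=\vec\delta_{\theta_0}$ and $J=|e|^2$, so that $u=e+\varepsilon$. Taking $A=I$ and using Lemma A.3,
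$$
J\le3C_0L_*^{s+1}+16\tau\le L_*^{s+2}/4. \tag{A.14}
$$

**Step 2: The search.**

**Lemma A.1.** *On the event of Step 1:*

*(i) if level $j$ fires, then $J\ge t_j/4$;*

*(ii) if $J\ge C_0L_*$ and $U_j\le J\le U_{j+1}$, then level $j$ fires.*

*Proof.* Write $t,\Lambda,A$ for $t_j,\Lambda_j,A_j$, and note that $t\ge T\ge10\tau$. By (A.11) and (A.12),
$$
\tfrac12|P_De|^2-\tfrac t2\sqrt D\ \le\ |P_Du|^2-D\ \le\ \tfrac32|P_De|^2+\tfrac t2\sqrt D. \tag{A.15}
$$

(i) If the second condition in (4.3) holds, then (A.15) gives $J\ge t/3$. If the first holds, then for some $w=\vec\eta_\theta-\vec\eta_{\theta_0}$,
$$
t(|Aw|+1)\le\langle u,Aw\rangle\le(\sqrt J+\sqrt\tau)(|Aw|+1).
$$
This gives $J\ge t^2/4\ge t/4$.

(ii) We may suppose that the second condition in (4.3) fails. Then (A.15) gives
$$
\sum_{\nu\le x}e_\nu^2\le3t\sqrt x\qquad\text{for all }x>0.
$$
Summing over dyadic ranges of $\nu$ yields
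$$
\sum_\nu\nu^{-1/2}e_\nu^2\le5t(1+\log_2n)\le t^2. \tag{A.16}
$$
Taking $x=(J/(6t))^2$ shows that the coordinates $\nu>x$ carry at least half of $J$. Hence
$$
F:=e^\top Ae\ge\min\Big\{\frac J2,\ \frac{J^{s+1/2}}{2(6t)^{s-1/2}\Lambda}\Big\}. \tag{A.17}
$$

Put $\Delta=J^{(s+1)/2}/\Lambda$. Lemma A.3 gives $\sum_\nu\nu^s(\delta_\nu^*)^2\le C_0L_*^{s+1}\le J^{s+1}$. The $\nu$th diagonal entry of $A$ is at most $\nu^{s/2-1/4}/\Lambda$. By the Cauchy–Schwarz inequality and (A.16),
$$
|A\delta^*|\le\Delta,\qquad |\langle e,A\delta^*\rangle|\le t\Delta. \tag{A.18}
$$

We claim that
$$
F\ge6t\Delta\qquad\text{and}\qquad F\ge64t^2. \tag{A.19}
$$
We check both bounds for each entry of the minimum in (A.17), using $J\ge U_j\ge t^9$.

- The first entry is at least $64t^2$. It is at least $6t\Delta$ because $J\le U_{j+1}$ gives $\Lambda\ge12tJ^{(s-1)/2}$.
- The second entry equals $\Delta J^{s/2}/\{2(6t)^{s-1/2}\}$, which is at least $6t\Delta$. By (4.2), $\Lambda=12t(U_j/t^3)^{s+1/2}\le12t(J/t^3)^{s+1/2}$. So this entry is also at least $t^{2s+1}/(24\cdot6^{s-1/2})\ge64t^2$.

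Finally, let $w=\vec\eta_{\theta^*}-\vec\eta_{\theta_0}=e-\delta^*$. Then $|Aw|\le\sqrt F+\Delta$. By (A.10), (A.18) and (A.19),
$$
Q_j(\eta_{\theta^*})+t\le2t(|Aw|+1)-F+t\Delta\le2t\sqrt F+2t+3t\Delta-F\le0.
$$
So the first condition in (4.3) holds. ∎

**Step 3: A good candidate.** We show that some parameter $\theta$ returned in Step 1 or Step 3 of the algorithm satisfies
$$
|\vec\delta_\theta|_{L_*}^2\le CL_*. \tag{A.20}
$$
If $J\le C_0L_*$, then $\theta_0$ does. Suppose instead that $J>C_0L_*$.

We have $J\le4B^2n<n^\kappa\le U_{\bar j+1}$, and none of the levels $\hat j+1,\dots,\bar j$ fired. Lemma A.1(ii) therefore gives $L_*\le J\le U_{\hat j+1}$.

In the other direction, $t_{\hat j}\le L_*^{s+2}$. For $\hat j\ge1$ this follows from Lemma A.1(i) and (A.14), and for $\hat j=0$ it follows from $t_0=T$. Thus $L_0\le L_*$. By the choice of $i_0$,
$$
\log L_{\hat j+i_0}\ge(6s+4)\kappa^{\hat j+1}\log T\ge\log U_{\hat j+1}\ge\log L_*.
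$$
Since $L_{i+1}=L_i^\gamma$, some grid value $L$ lies in $[L_*,L_*^\gamma]$.

Let $\theta$ be the parameter returned for this $L$. By (4.1), $W_{L_*}\preceq(L/L_*)^sW_L$ and $|\delta^*|_L^2\le L_*^{s+1}L^{-s}$. So (A.13) gives
$$
|\vec\delta_\theta|_{L_*}^2\le(L/L_*)^s\big(3L_*^{s+1}L^{-s}+16\tau\big)\le3L_*+16\tau\sqrt{L_*}.
$$
As $\tau\le C\sqrt T\le C\sqrt{L_*}$, this proves (A.20).

**Step 4: Selection and prediction.** By (A.11) and (A.12), for all $\theta$ and all integers $1\le L\le n$,
$$
\tfrac12|\vec\delta_\theta|_L^2+L-5\tau\ \le\ \Gamma(\theta,L)-|\varepsilon|^2\ \le\ \tfrac32|\vec\delta_\theta|_L^2+(2C_0+1)L+4\tau.
$$
Comparison with the candidate in (A.20) yields $|\vec\delta_{\hat\theta}|_{\hat L}^2+\hat L\le CL_*$.

Write $W=W_{\hat L}$ and $w=\vec\delta_{\hat\theta}$. The formulas for kernel ridge regression give
$$
w-\vec{\hat h}=Ww-(I-W)\varepsilon,\qquad n\hat L^{-s}\|\hat h\|_{\mathcal H}^2=(w+\varepsilon)^\top W(I-W)(w+\varepsilon).
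$$
Both $|w-\vec{\hat h}|^2$ and the last expression are at most $2|w|_{\hat L}^2+2\varepsilon^\top(I-W)\varepsilon$. Consequently, with $\|\cdot\|_n$ the empirical norm and $C'$ a constant,
$$
\|\hat\zeta-\zeta\|_n^2\le C'L_*/n,\qquad \|\hat h\|_{\mathcal H}^2\le C'L_*^{s+1}/n. \tag{A.21}
$$

To pass to $L_2(\Pi)$, we use [7, Theorem 11.2]. For a class $\mathcal G$ of functions bounded by $b$, it states that
$$
\mathbb P\big(\exists g\in\mathcal G:\ \|g\|-2\|g\|_n>x\big)\le3\,\mathbb E\,\mathcal N\big(\sqrt2\,x/24\big)\,e^{-nx^2/(288b^2)}.
$$
Here $\mathcal N$ is the covering number of $\mathcal G$ in the empirical norm of $2n$ independent design points. We take $b=2B$ and
$$
\mathcal G=\big\{[\eta_\theta+h]_B-\zeta:\ \theta\in\Theta,\ \|h\|_{\mathcal H}^2\le C'L_*^{s+1}/n\big\}.
$$

Put $x_0^2=C_0C'L_*/n$. By Lemma A.3 for $2n$ points, the normalized evaluation vectors of these $h$ lie in an ellipsoid with semi-axes $x_0(L_*/\nu)^{s/2}$. The coordinates beyond $L_*$ have total norm at most $x_0$. By a volume comparison, the first $L_*$ coordinates can be covered at radius $x_0$ by at most
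$$
3^{L_*}\prod_{\nu\le L_*}(L_*/\nu)^{s/2}\le(3e^{s/2})^{L_*}
$$
balls. Combining this cover with a net of $\Theta$ gives $\log\mathcal N(3x_0)\le C(L_*+\log n)\le CL_*$ for every design.

Taking $x$ to be a large multiple of $x_0$ makes the displayed probability at most $1/n$. By (A.21), $\|\hat\zeta-\zeta\|^2\le CL_*/n$ with probability at least $1-2/n$. The remaining event contributes at most $8B^2/n$ to the risk. ∎

### A.2. Proof for Section 4

To prove Proposition 4.1, define $L_*$ with $T=\log n$. We may again assume $L_*\le n$. By (4.1), $|\delta^*|_{L_*}^2\le L_*$, so $\theta^*$ satisfies (A.20), and it is now among the candidates. The noise bounds of Step 1 hold with $\mathcal A=\{W_1,\dots,W_n\}$. Step 4 needs only these bounds, (A.20) and $L_*\ge\log n$, so it applies unchanged. ∎

### A.3. Key lemmas

The first lemma uses the notation of Steps 1 and 2 of Section A.1.1. It says that a convex set which is likely to contain the planted vector under two hypotheses also has substantial mass under a law that ignores the data.

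**Lemma A.2.** *There is a probability measure $\bar\mu$ on $\mathbb R^N$, not depending on $y$, with the following property. If $|y_b|^2\le2N_b$ for all $b$, then for every convex Borel set $\mathcal C$ and all $i<j$,*
$$
\mu_i^y(\mathcal C)\,\mu_j^y(\mathcal C)\le re^{8r}\,\bar\mu(\mathcal C)^{1/2}.
$$
*The measure $\bar\mu$ is a mixture of centered Gaussians whose coordinates have standard deviation at most $J_r^3$.*

*Proof.* Let $V\sim\mu_i^y$ and $V'\sim\mu_j^y$ be independent, and put
$$
t=\begin{cases}1/J_j,&i=j-1,\\ 1/(J_jJ_{j-1}),&i\le j-2,\end{cases}\qquad Z=\frac{V+tV'}{1+t}.
$$
By convexity, $\mathbb P(Z\in\mathcal C)\ge\mu_i^y(\mathcal C)\mu_j^y(\mathcal C)$.

By (A.2) and (A.5), $Z$ is Gaussian with some mean $\bar z$ and covariance $\Xi_{ij}$. The covariance does not depend on $y$. It is diagonal, positive, constant on each block, and has entries at most $J_r^6$. We show that
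$$
\bar z^\top\Xi_{ij}^{-1}\bar z\le16r. \tag{A.22}
$$
This quantity is unchanged by scaling, so we examine $V+tV'$ one block at a time. There are three cases.

*Case $b\ge j-1$ and $b>i$.* The means of $V_b$ and $tV'_b$ are multiples of $y_b$, each with a coefficient of absolute value at most $1/N_b$. Their sum has squared norm at most $8/N_b$. Each coordinate of $V_b$ has variance at least $1/(2N_b)$. The block contributes at most $16$.

*Case $b=j-1=i$.* Here $a_{ib}=a_{jb}$ and $tJ_j=1$. The two means are $\alpha_{ib}y_b$ and $-\alpha_{ib}y_b$, and they cancel.

*Case $b\le j-2$.* The vector $tV'_b$ is centered, and its coordinates have standard deviation $tJ_jJ_{j-1}J_{j-2}\ge J_i$. The mean of $V_b$ has norm at most $J_i(J_b/N_b)\sqrt{2N_b}\le J_i$. The block contributes at most $1$.

This proves (A.22). Let $\bar\mu_{ij}=N(0,\Xi_{ij})$. The density of $Z$ with respect to $\bar\mu_{ij}$ has second moment $\exp(\bar z^\top\Xi_{ij}^{-1}\bar z)$ under $\bar\mu_{ij}$. By the Cauchy–Schwarz inequality,
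$$
\mathbb P(Z\in\mathcal C)\le e^{8r}\bar\mu_{ij}(\mathcal C)^{1/2}.
$$
Take $\bar\mu$ to be the average of the $\bar\mu_{ij}$ over all pairs $i<j$. Then $\bar\mu_{ij}\le r^2\bar\mu$, and the lemma follows. ∎

**Lemma A.3.** *Under Assumption 2.1, there is a constant $C_0\ge1$ such that, for every $n$, every design, every $h\in\mathcal H$ and every $L\ge1$,*
$$
\sum_{\nu=1}^n\nu^s(\vec h)_\nu^2\le C_0n\|h\|_{\mathcal H}^2,\qquad \operatorname{tr}(I-W_L)\le C_0L.
$$

*Proof.* Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma/n$. Projecting the functions $K(X_i,\cdot)$ onto $\mathcal V_D$ and its orthogonal complement writes $\Sigma/n$ as a sum of two positive semidefinite matrices. The first has rank at most $D$, and the second has trace at most $C_KD^{1-s}$.

Weyl's inequality gives $\hat\lambda_{2D}\le C_KD^{-s}$. Together with $\hat\lambda_1\le\sup_xK(x,x)$, this shows that $\hat\lambda_\nu\le C\nu^{-s}$ for all $\nu$.

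The first claim follows because $\vec h$ lies in the range of $\Sigma$ and $\vec h^\top\Sigma^+\vec h\le\|h\|_{\mathcal H}^2$, where $\Sigma^+$ is the pseudoinverse. For the second,
$$
\operatorname{tr}(I-W_L)=\sum_\nu\frac{\hat\lambda_\nu}{\hat\lambda_\nu+L^{-s}}\le\sum_\nu\min\{1,C(L/\nu)^s\}\le C_0L.\qquad∎
$$

## References

[1] Attias, I., Hanneke, S. and Ramaswami, A. (2026). Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.

[2] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

[3] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

[4] Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

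[5] Dai, X. and Chien, P. (2018). Another look at statistical calibration: a non-asymptotic theory and prediction-oriented optimality. arXiv:1802.00021.

[6] Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.* **91** 674–688.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

[8] Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. In *Proc. 48th ACM Symposium on Theory of Computing.*

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[10] Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

[11] Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. Ser. B* **63** 425–464.

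[12] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[13] Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[14] Mendelson, S. and Neeman, J. (2010). Regularization in kernel learning. *Ann. Statist.* **38** 526–565.

[15] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

[16] Tuo, R., Wang, Y. and Wu, C. F. J. (2020). On the improved rates of convergence for Matérn-type kernel ridge regression, with application to calibration of computer models. arXiv:2001.00152.

[17] Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* **43** 2331–2352.

[18] Tuo, R. and Wu, C. F. J. (2018). Prediction based on the Kennedy–O'Hagan calibration model: asymptotic consistency and other properties. *Statist. Sinica* **28** 743–759.

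[19] Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017). A frequentist approach to computer model calibration. *J. R. Stat. Soc. Ser. B* **79** 635–648.

[20] Zhang, Q. and Wang, W. (2024). Sobolev calibration of imperfect computer models. arXiv:2404.00630.

[21] Zhu, X. and Xiong, S. Calibration for parametric regression under model misspecification. arXiv:2612.50286.
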